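# Valid Spans under Arc-Factored Dependency Models: A Cubic Bound, Tight up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency-guided named entity recognition restricts a semi-Markov CRF to the *valid spans* of a dependency tree, and its running time is proportional to their number. Jie, Muis and Lu (2017) showed that a uniformly random tree on $n$ words has at most $\mathrm{e}n$ valid spans on average. We determine, up to logarithmic factors, how far this guarantee extends beyond the uniform distribution. Suppose that the tree is sampled from a non-projective arc-factored model in which no arc between words has marginal probability above $K/n$, and that span length is unrestricted. We prove that the expected number of valid spans is $O(K^3n\log^3 n)$. For every $1\le K\le n$, we also construct such a model with $\Omega(\min\{K^3n,n^2\})$ expected valid spans. Arc marginals of $o(n^{-2/3}/\log n)$ therefore guarantee subquadratic average time, while marginals of at most $n^{-2/3}$ do not.

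## Introduction

Named entity recognition (NER) is often treated as a segmentation problem. A semi-Markov CRF (Sarawagi and Cohen 2004) with no limit on entity length considers quadratically many spans. The dependency-guided model (DGM) of Jie, Muis and Lu (2017) keeps only the spans whose ends are joined by a left-to-right chain of dependency arcs. A single tree can still have quadratically many of these valid spans. Their average over all trees, however, is $n(1+1/n)^{n-1}\le \mathrm{e}n$.

That average is taken under the uniform distribution, in which every arc has probability $1/n$. Small arc probabilities alone do not explain it. Choose a word uniformly at random and make it the head of all the others. Every arc again has probability $1/n$, but the expected number of valid spans is about $n^2/6$.

The uniform distribution has a second property: it is *arc-factored*, like the standard probabilistic models of non-projective parsing. Two questions arise. 1) Do arc factorization and small arc marginals together keep the number of valid spans small? 2) If so, how large can the marginals become before the advantage of DGM is lost?

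Call a model $K$-*diffuse* if every arc between words has marginal at most $K/n$. For trees sampled from non-projective arc-factored models, with no limit on span length, our contributions are these:

- For every $1\le K\le n$, we construct a $K$-diffuse model with $\Omega(\min\{K^3n,n^2\})$ expected valid spans (Theorem 1).
- We prove that every $K$-diffuse model has $O(K^3n\log^3n)$ expected valid spans (Theorem 2). The weights need not be symmetric, and their range may be arbitrary.
- Consequently, the size of the marginals at which quadratic average time becomes possible is $n^{-2/3}$, up to one logarithmic factor.

## Related Work

The closest result is the average-case theorem of Jie, Muis and Lu (2017), whose two proofs both count labeled trees exactly. Jie and Lu (2019) later used dependency trees in a neural NER model. Arc-factored distributions over non-projective trees, with their matrix-tree formulas, were developed by Koo et al. (2007), McDonald and Satta (2007) and Smith and Smith (2007). Increasing paths have also been studied in trees with random labels (Roberts and Zhao 2013). There the order is independent of the tree, whereas our weights may be chosen with the word order in mind.

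Standard tools give a partial answer for single-root models with *symmetric* weights. The edges of an undirected weighted spanning tree are negatively associated (Lyons and Peres 2016, Chapter 4). A given path with $j$ edges then has probability at most $(2K/n)^j$, and summing over paths gives at most $n\mathrm{e}^{2K}$ expected valid spans. This is linear for constant $K$, but says nothing once $K\ge\frac12\ln n$. The argument also fails for directed weights, where arcs can be strongly positively correlated. We know of no earlier subquadratic bound for general directed weights, or any earlier lower bound in terms of $K$.

Our proofs use some classical devices. These are weights that are powers of a small parameter (Freidlin and Wentzell 1984), Khas'minskii's argument for exponential tails, and the Schur test.

## Background

### Valid Spans

The words are $1,\dots,n$, where $n\ge2$, and $0$ is the root symbol. A dependency tree $\tau$ gives each word $x$ a head $\mathrm{hd}(x)\in\{0,\dots,n\}$, so that following heads always leads to $0$. We write $x\to y$ when $y=\mathrm{hd}(x)$, and call $x$ the *tail* of this arc. Our arrows thus point upward, toward the root.

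The *root path* of $x$ consists of the words $x,\mathrm{hd}(x),\dots$, and $x$ is a *descendant* of each of them, including itself. A path of words is *monotone* if positions increase along it or decrease along it.

**Definition 1** (Jie, Muis and Lu 2017). A pair of words is *valid* if the two are equal or are joined by a monotone path of undirected arcs. A span $[u,v]$ is valid if its ends form a valid pair. The number of valid spans is $N=N(\tau)$.

With label set $T$, the DGM lattice has $\Theta(N|T|^2)$ edges. As in the original analysis, we measure time by this number.

### Arc-Factored Models

Given weights $w(x,y)\ge0$, an arc-factored model samples $\tau$ with probability proportional to $\prod_x w(x,\mathrm{hd}(x))$. The *multi-root* model ranges over all trees. The *single-root* model ranges over trees with exactly one arc into $0$. We assume that some permitted tree has positive weight, and write $\mu(x,y)=\Pr[x\to y]$.

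**Definition 2.** For $1\le K\le n$, a model is $K$-*diffuse* if $\mu(x,y)\le K/n$ for all words $x,y$.

The single-root model with equal weights is $1$-diffuse, and its underlying undirected tree is uniform. This is the case analyzed by Jie, Muis and Lu.

For a multi-root model, let $P(x,y)=w(x,y)/\sum_z w(x,z)$. The tree is obtained by choosing heads independently according to $P$ and conditioning on the absence of cycles. View $P$ as a Markov chain absorbed at $0$. Let $G(u,x)$ be the expected number of visits to the word $x$ when starting from $u$, counting time zero. Define
$$D(u,x)=G(x,x)-G(u,x)=G(x,x)\cdot\Pr\nolimits_u[\text{the chain never visits }x].$$
The matrix-tree theorem gives the partition function $\det(I-P)$, with $P$ restricted to words. Differentiating it gives the standard marginal formula (Koo et al. 2007):
$$\mu(x,y)=P(x,y)\,D(y,x).\tag{1}$$
Note that $D\ge0$, $D(x,x)=0$ and $D(0,x)\ge1$. The function $D(\cdot,x)$ is harmonic at every word other than $x$.

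## Our Model

We now build a diffuse model with many valid spans. A block of words is given only one route to the root, which forces a long increasing path into the tree. The path is random enough for each of its arcs to be unlikely. Many other words then reach it by monotone chains from the two sides.

Fix an integer $k\ge1$ with $6k^3\le n$, and put
$$s=\Big\lfloor\sqrt{n/(6k^3)}\Big\rfloor,\qquad d=k^2s^2,\qquad m=ks .$$
Then $n/24\le kd\le n/6$. Divide the sentence into consecutive blocks
$$U,\quad L_1,\dots,L_k,\quad Y_1,\dots,Y_{2m},\quad R_k,\dots,R_1$$
of the following sizes.

- Each $L_j$ and each $R_j$ has $d$ words.
- Each odd layer $Y_{2i-1}$ has $s$ words, called *hubs*. There are $ms=d/k$ hubs in all.
- Each even layer has $k^2s$ words, except that $Y_{2m}$ has $d$ words.
- $U$ contains the remaining words. The other blocks use at most $5kd$ words, so $|U|\ge d$.

For a small $\varepsilon>0$, assign weights as follows.

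1. Arcs within $U$, and arcs from any layer to $U$, have weight $1$.
2. Arcs from $U$ to $Y_1$, from $Y_i$ to $Y_{i+1}$, and from $Y_{2m}$ to $0$ have weight $\varepsilon$.
3. A word of $L_j$ gives weight $1/d$ to each hub, for a total of $1/k$. It spreads a further $1-1/k$ evenly over $L_{j+1}$, or over $U$ if $j=k$. The blocks $R_j$ are treated in the same way.
4. Every arc that has not received a positive weight gets weight $\varepsilon^{n+1}$.

**Theorem 1.** *For every $n\ge2$ and $1\le K\le n$, there is a single-root arc-factored model with positive weights in which every arc, including every root arc, has marginal at most $K/n$, and*
$$\mathbb E N=\Omega(\min\{K^3n,\;n^2\}).$$

**Proof.** Let $k=\min\{\lfloor K/25\rfloor,\lfloor(n/6)^{1/3}\rfloor\}$. If $k=0$, then $K<25$ or $n<6$, and the uniform model suffices because $N\ge n$. Otherwise $k^3=\Omega(\min\{K^3,n\})$, and we use the construction. We first identify its limit as $\varepsilon\to0$.

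Consider a tree with no arc of type 4. A root path starting in $U$ must use an arc of type 2 out of each of $U,Y_1,\dots,Y_{2m}$. Hence the tree has at least $2m+1$ such arcs. If it has exactly $2m+1$, then $U$ has only one exit, so the path cannot return to $U$ after leaving it. These arcs therefore form a single path
$$z\to y_1\to\dots\to y_{2m}\to0,\qquad z\in U,\ y_i\in Y_i .$$
Such trees exist, and $2m+1\le n$, so all other trees have vanishing probability. In the limit, the following choices are made independently:

- a uniform rooted tree on $U$, whose root is $z$;
- a uniform word $y_i$ in each layer;
- a uniform head in $U$ for every other layer word;
- a head for each word of $L_j$ and $R_j$, with the probabilities in rule 3.

An arc into $U$ has limiting marginal at most $1/|U|$, and so does an arc out of $U$. An arc between consecutive layers has marginal at most $1/(s\cdot k^2s)=1/d$. Root arcs and arcs of type 3 also have marginal at most $1/d$. Thus all limiting marginals are at most $1/d\le24k/n<K/n$.

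A word of $L_j$ reaches a hub along an increasing chain with probability
$$1-(1-1/k)^{k-j+1}\ \ge\ \frac{k-j+1}{2k}.$$
Summed over the words of $L_1,\dots,L_k$, these probabilities are at least $kd/4$. The same holds for decreasing chains from the right blocks.

Take a word $u$ in a left block and a word $v$ in a right block. Their chains are independent. Given that both reach hubs, the hubs $x$ and $y$ that they reach are uniform and independent of the path $y_1,\dots,y_{2m}$. A fraction $1/s$ of the hubs lie on that path. With probability at least $1/(2s^2)$, both $x$ and $y$ lie on it and $x\le y$, and then $[u,v]$ is valid. So in the limit
$$\mathbb EN\ \ge\ \frac{(kd/4)^2}{2s^2}=\frac{k^3\cdot kd}{32}\ \ge\ \frac{k^3n}{768}.$$
A sufficiently small positive $\varepsilon$ proves the theorem. ∎

The construction relies on positive correlation. In the limit, a given path from a hub to a hub two layers later has probability $1/(sd)$. The product of its two marginals is only $1/d^2$.

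## Time Complexity

No arc-factored model is substantially worse than this one.

**Theorem 2.** *Every $K$-diffuse arc-factored model on $n\ge2$ words, single-root or multi-root, satisfies*
$$\mathbb EN=O(K^3n\log^3n),$$
*with an absolute implied constant. The average-case time complexity of DGM on its trees is therefore $O(K^3n\log^3n\cdot|T|^2)$.*

Since $N\le n^2$, we may assume that $K^3\ln n\le n$. A single-root model is the limit of multi-root models as the root weights are scaled to zero. Near the limit, their marginals on arcs between words are at most $2K/n$. It therefore suffices to treat multi-root models. Put $p=K/n$.

We first show that all but $O(K)$ words have small entries in $P$. We then isolate a *trunk* with few leaves, outside which arcs behave almost independently. Finally, we show that the arcs along the trunk are constrained enough to be counted from their marginals alone.

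### Words with a Strongly Preferred Head

Let $G^x(u,v)$ be the expected number of visits to $v$, starting from $u$, before the chain reaches $x$.

**Lemma 1.** *For distinct words $v,x$ and any $u$,*
$$D(u,v)\le G^x(v,v)\,\big(1+D(u,x)\big),\qquad D(x,v)\ge G^x(v,v)\,\big(1-D(v,x)\big).$$

**Proof.** Splitting at the first visit to $x$ gives
$$G(u,v)=G^x(u,v)+\Big(1-\frac{D(u,x)}{G(x,x)}\Big)G(x,v).$$
With $\beta=G(x,v)/G(x,x)$, it follows that
$$D(u,v)=G^x(v,v)-G^x(u,v)+\beta\,\big(D(u,x)-D(v,x)\big).$$
Splitting at the successive visits to $x$ gives $\beta=\sum_yP(x,y)G^x(y,v)\le G^x(v,v)$. This yields the first inequality, and taking $u=x$ yields the second. ∎

Since $G^x(v,v)\ge1$, any two distinct words satisfy
$$D(x',x)\ge\tfrac12\quad\text{or}\quad D(x,x')\ge\tfrac12.\tag{2}$$

Call a word $x$ a *pivot* if $D(y,x)\le1/4$ for some word $y\ne x$, and let $X$ be the set of pivots. Put $\kappa=4K$ and $q=\kappa/n$. By (1),
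$$P(x,y)\le q\qquad\text{for all words }x\notin X\text{ and }y.\tag{3}$$

**Lemma 2.** $|X|\le32K$.

**Proof.** For each pivot $x$, fix a word $y$ as in the definition. Let $B_x$ be the set of words $v\ne x$ with $D(v,x)<1/2$. Run the chain from $y$ until it leaves $B_x$, and let $\Gamma_x(v)$ be the expected number of visits to $v$ before it leaves.

The chain exits either at $x$ or at a vertex $u$ with $D(u,x)\ge1/2$. Optional stopping for the martingale $D(\cdot,x)$ gives
$$\sum_v\ \sum_{u:\,D(u,x)\ge1/2}\Gamma_x(v)P(v,u)D(u,x)=D(y,x)\le\tfrac14.\tag{4}$$
Let $e_x(v)=\Gamma_x(v)P(v,x)$ be the probability of exiting by the step from $v$ to $x$. By (4), $\frac12\le\sum_ve_x(v)\le1$. For $v\in B_x$, Lemma 1 and (1) give
$$e_x(v)\le G^x(v,v)P(v,x)\le2\mu(v,x)\le2p.\tag{5}$$

Let $x'$ be a pivot with $D(x',x)\ge1/2$, and let $v\in B_x$. Using (5) for $x'$, and then (1) and Lemma 1,
$$e_{x'}(v)\le2P(v,x')D(x',v)\le6\,G^x(v,v)P(v,x')D(x',x).$$
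Multiply by $e_x(v)=\Gamma_x(v)P(v,x)$ and use (5) again:
$$e_x(v)e_{x'}(v)\le12p\,\Gamma_x(v)P(v,x')D(x',x).$$
By (4), the sum of these products over all $v$ and all such $x'$ is at most $3p$. By (2), every pair of distinct pivots is covered in at least one order. Also $\sum_ve_x(v)^2\le2p$. The Cauchy–Schwarz inequality now gives
$$\frac{|X|^2}{4n}\le\sum_v\Big(\sum_{x\in X}e_x(v)\Big)^2\le(2p+2\cdot3p)\,|X|.$$
Hence $|X|\le32pn=32K$. ∎

### Monotone Chains

Let $Q^+(x,y)=P(x,y)$ if $x\notin X$ and $y$ is a word to the right of $x$, and let it be $0$ otherwise. Define $Q^-$ in the same way for words to the left. Each is the kernel of a monotone chain, which stops with the leftover probability.

Let $g^\pm(u,v)$ be the probability that the chain started at $u$ visits $v$. This is the sum, over paths from $u$ to $v$, of the product of $Q^\pm$ along the path. Define the *mass* of a word by
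$$c(v)=\sum_u\big(g^+(u,v)+g^-(u,v)\big).$$
The mass of a set of words is the sum of their masses. Masses depend on the model but not on the sampled tree.

**Lemma 3.** *We have $\|c\|_2^2=O(K^2n)$. There is also an $A=O(K^2)$ such that $c(v)\le A$ for all $v$, and such that either chain, from any start, visits total mass more than $3jA$ with probability at most $2^{-j}$ for every integer $j\ge1$.*

**Proof.** By symmetry, consider $Q=Q^+$ and $g=g^+$, and fix $u$. By (3), at each visited word the chain has probability at least $1/2$ of either stopping or jumping more than $1/(2q)$ positions. This can happen at most $2\kappa+1$ times. Hence $\sum_vg(u,v)\le2(2\kappa+1)\le5\kappa$.

Put $f(x,v)=g(u,x)Q(x,v)$ and $r(v)=\sum_xf(x,v)=g(u,v)-\mathbf 1[u=v]$. Then $r(v)\le5\kappa q$. Moreover,
$$\sum_vr(v)^2\le2\sum_{x\le x'<v}f(x,v)f(x',v)\le2q\sum_{x'}g(u,x')\sum_{x\le x'<v}f(x,v)\le10\kappa q.$$
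The last step holds because, for fixed $x'$, the inner sum is the probability that the chain crosses the gap just after $x'$.

Summing over starting points and directions gives $c(v)\le2+10\kappa^2$ and
$$\|c\|_2\le2\sqrt n+2n\sqrt{10\kappa q}=O(K\sqrt n).$$
The expected mass visited from $u$ is at most $c(u)+\|r\|_2\|c\|_2=O(K^2)$. Let $A=O(K^2)$ bound this expectation for all starts and both chains. In particular, $c(u)\le A$.

Cut a trajectory into blocks, ending a block as soon as its mass reaches $2A$. Every block has mass less than $3A$. By Markov's inequality and the Markov property, each block is completed with conditional probability at most $1/2$. Visiting mass more than $3jA$ requires $j$ completed blocks. ∎

### Reduction to the Trunk

Given a set $Z\supseteq X$ of *seeds*, the *trunk* of $\tau$ is the union of the root paths of the seeds. Let $\mathcal E$ be the event that every word off the trunk has at most $1/(6q)$ descendants.

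Form $Z$ by adding each word to $X$ with probability $\min\{1,48q\ln n\}$, independently of the other words and of $\tau$. A union bound shows that $\mathcal E$ fails with probability at most $n^{-7}$. By Markov's inequality and Lemma 2, we can therefore fix a deterministic $Z$ with
$$|Z|=O(K\log n),\qquad\Pr[\mathcal E^c]\le3n^{-7}.$$

**Lemma 4.** *Let $F$ be a set of arcs with distinct tails that forms at most two directed paths. Let $\mathcal A$ be an event determined by the trunk and its arcs. Then*
$$\Pr[\mathcal E,\ \mathcal A,\ F\subseteq\tau,\ \text{all tails of }F\text{ are off the trunk}]\le2\Pr[\mathcal A]\prod_{(x,y)\in F}P(x,y).$$
*The left side is zero if some tail is a pivot.*

**Proof.** The last claim holds because $X\subseteq Z$. Let $J$ be the set of tails, and condition on the heads of all words outside $J$. For $x\in J$, let $W_x$ consist of $x$ and the words that reach $x$ by following those heads. Put $W=\bigcup_{x\in J}W_x$.

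On the event in question, $W$ consists of the descendants of at most two words off the trunk. Thus $|W|\le1/(3q)$ and $W\cap Z=\emptyset$. Both properties depend only on the conditioning. When they hold, the conditioning also determines the trunk, and hence $\mathcal A$.

The heads of $J$ are now independent choices from $P$, conditioned on creating no cycle. By (3), a word of $J$ chooses a head in $W_x$ with probability at most $q|W_x|$. Summing over possible cycles through the sets $W_x$, independent choices create a cycle with probability at most
$$\sum_{j\ge1}\frac{(q|W|)^j}{j}\le\ln\tfrac32<\tfrac12.$$
So the conditional probability of $F\subseteq\tau$ is at most $2\prod_FP$. Averaging over the conditioning finishes the proof. ∎

Let
$$V=\sum c(x)c(y),$$
where the sum is over valid pairs $x<y$ of trunk words. The path between two trunk words lies in the trunk, so the trunk and its arcs determine which of these pairs are valid.

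**Lemma 5.** $\mathbb EN\le O(K^2n)+2\,\mathbb EV$.

**Proof.** Consider the path of a valid span $[u,v]$. If it meets the trunk, its trunk words form a subpath from some $x$ to some $y\ge x$. Otherwise let $x=y$ be its highest word.

In either case, the rest consists of an increasing directed path from $u$ to $x$ and a decreasing directed path from $v$ to $y$. These may be trivial, and all their tails are off the trunk.

Apply Lemma 4 to these two paths. If $x<y$, take $\mathcal A$ to be the event that $x,y$ form a valid pair of trunk words. If $x=y$, take the certain event. For fixed $x$ and $y$, the products of $P$ over all choices of the two paths with no pivot tail sum to at most $c(x)c(y)$. Hence
$$\mathbb EN\le n^2\Pr[\mathcal E^c]+2\|c\|_2^2+2\,\mathbb EV,$$
and Lemma 3 bounds the middle term. ∎

### Rigidity of the Trunk

A *junction* is a trunk word that is a seed or has at least two children in the trunk. Every leaf of the trunk is a seed, so there are at most $2|Z|$ junctions.

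A *segment* starts at a junction and follows heads, stopping just before the next junction or $0$. The segments partition the trunk. For a trunk word $x$, let $S(x)$ be the set of all descendants of the top word of its segment.

Put $M=3A\lceil8\log_2n\rceil=O(K^2\log n)$. Call a trunk word $x$ *anchored* if its segment contains a monotone directed path that starts at $\mathrm{hd}(x)$ and has mass greater than $M$.

**Lemma 6.** *With probability $1-O(n^{-5})$, the following holds for every anchored $x$: each word $z$ with $P(x,z)\ge P(x,\mathrm{hd}(x))$ belongs to $S(x)$.*

**Proof.** Let $\mathcal B$ be the event that some monotone directed path lies entirely off the trunk and has mass greater than $M$. Apply Lemma 4 to the shortest initial part of such a path whose mass exceeds $M$. Summing over the start and the direction, and using Lemma 3,
$$\Pr[\mathcal B]\le\Pr[\mathcal E^c]+2\cdot2n\cdot n^{-8}=O(n^{-7}).$$

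Suppose that $\tau$ violates the statement at $x$ and $z$. Let $x_1\to\dots\to x_r$ be the path that anchors $x$. Change the head of $x$ to $z$. Since $z\notin S(x)$, the result $\tau'$ is a tree. It is at least as probable as $\tau$.

None of $x_1,\dots,x_r$ is a junction of $\tau$. So every seed that descends from $x_r$ in $\tau$ also descends from $x$. In $\tau'$, these seeds reach the root through $z$ and avoid $x_1,\dots,x_r$. That path is therefore off the trunk of $\tau'$, and $\tau'\in\mathcal B$.

A given $\tau'$ arises from at most $n^2$ trees $\tau$, since it is enough to specify $x$ and its old head. The probability of a violation is thus at most $n^2\Pr[\mathcal B]$. ∎

### Counting Valid Pairs in the Trunk

We use the Schur test in the following form. For any set $\mathcal P$ of unordered pairs of distinct words and any positive weights $\theta$, the arithmetic–geometric mean inequality gives
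$$\sum_{\{x,y\}\in\mathcal P}c(x)c(y)\le\frac12\sum_x\frac{c(x)^2}{\theta(x)}\sum_{y:\{x,y\}\in\mathcal P}\theta(y).\tag{6}$$
Write $V=V_1+V_2$, where $V_1$ comes from pairs in the same segment and $V_2$ from pairs in different segments.

**Lemma 7.** $\mathbb EV_1=O(K^3n\log n)$.

**Proof.** Let $\theta(x)=|\mathrm{hd}(x)-x|$ if the head of $x$ is a word, and let $\theta(x)=n$ otherwise. The words of the segment of $x$ that form a valid pair with $x$ lie on one monotone path below $x$ and one above it.

The arc lengths along each of these paths sum to less than $n$, and the top word contributes at most $n$ more. So the inner sum in (6) is at most $3n$. The marginal bound gives
$$\mathbb E[1/\theta(x)]\le1/n+2p(1+\ln n).$$
Hence $\mathbb EV_1=O(K\log n)\,\|c\|_2^2$, and Lemma 3 applies. ∎

Many segments can merge, so arc length is too crude a weight for $V_2$. We replace it by a rank.

**Lemma 8.** $\mathbb EV_2=O(K^3n\log^3n+K^6\log^4n)$.

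**Proof.** Call a trunk word *exposed* if it is joined to the top or the bottom of its segment by a monotone path. A path in the trunk can leave a segment only through one of these ends. So both words of every pair counted by $V_2$ are exposed.

The exposed words are covered by at most $4|Z|$ monotone subpaths of segments. In each subpath, the words above the lowest unanchored word have total mass at most $M$. The exposed unanchored words therefore have total mass at most
$$\Lambda=4|Z|(M+A)=O(K^3\log^2n).$$

*The weights.* For distinct words $x,y$, put $j=\lceil\log_2|x-y|\rceil$. The *window* of the arc $(x,y)$ is the set of words $z\ne x$ with $|z-x|\le2^j$. Let $\rho(x,y)\ge1$ be the number of words $z$ in this window with $P(x,z)\ge P(x,y)$.

Fix $x$ and $j$, and list the corresponding words $y$ in decreasing order of $P(x,y)$. The $i$-th has $\rho(x,y)\ge i$. Summing over $i$ and $j$,
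$$\sum_y1/\rho(x,y)=O(\log^2n).\tag{7}$$
For an exposed word $x$, define
$$\theta(x)=\begin{cases}\rho(x,\mathrm{hd}(x))&\text{if $x$ is anchored,}\\[2pt] c(x)\,n\ln n/\Lambda&\text{otherwise.}\end{cases}$$
By (7) and the marginal bound,
$$\mathbb E\sum_{x\text{ exposed}}\frac{c(x)^2}{\theta(x)}\le O(p\log^2n)\,\|c\|_2^2+\frac{\Lambda^2}{n\ln n}.\tag{8}$$

*The inner sum.* We claim that, on the event of Lemma 6, the inner sum in (6) is $O(n\log n)$ for every $x$. Unanchored words contribute at most $n\ln n$.

By Lemma 6, the contribution of the anchored words is at most the number of pairs $(y,z)$ such that

- $y$ is anchored and forms a valid pair with $x$;
- $z\in S(y)$;
- $z$ lies in the window of $(y,\mathrm{hd}(y))$.

Fix $z$. Take the first trunk word on its root path, and let $\Pi$ be the root path of the junction at the bottom of that word's segment. If there is no such trunk word, $z$ is not counted. The path $\Pi$ is a union of whole segments, and it contains every trunk word $y$ with $z\in S(y)$.

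All tree paths from $x$ to words of $\Pi$ enter $\Pi$ at the same word. The words of $\Pi$ that form a valid pair with $x$ therefore lie on two monotone subpaths, one going up from that entry point and one going down. On each subpath, every word except the top one has its arc inside the subpath. These arcs span intervals with disjoint interiors.

An arc of scale $j$ whose window contains $z$ has length greater than $2^{j-1}$, and lies within distance $2^{j+1}$ of $z$. Each subpath has at most eight such arcs for each $j$. Thus $z$ is counted $O(\log n)$ times, which proves the claim.

*Conclusion.* By (6), (8) and the claim, the event of Lemma 6 contributes
$$O\big(K\log^3n\,\|c\|_2^2+\Lambda^2\big)=O(K^3n\log^3n+K^6\log^4n)$$
to $\mathbb EV_2$. We always have $V_2\le n\|c\|_2^2=O(K^2n^2)$, so the complementary event contributes $O(1)$. ∎

**Proof of Theorem 2.** Lemmas 5, 7 and 8 give $\mathbb EN=O(K^3n\log^3n+K^6\log^4n)$. Since $K^3\ln n\le n$, the first term absorbs the second. ∎

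## Results and Discussions

### The Threshold for Quadratic Time

Theorem 1 with $K=n^{1/3}$, together with Theorem 2, gives the following.

**Corollary.** *Consider trees sampled from non-projective arc-factored models, with no limit on span length. If the largest marginal of an arc between words is $o(n^{-2/3}/\log n)$, then $\mathbb EN=o(n^2)$. There are models in which every marginal is at most $n^{-2/3}$ and $\mathbb EN=\Omega(n^2)$.*

More generally, for $K=n^{\alpha}$ with $0\le\alpha\le1$, the supremum of $\mathbb EN$ over $K$-diffuse models is $n^{\min\{1+3\alpha,\,2\}+o(1)}$.

### The Assumptions

The random star in the introduction shows that arc factorization cannot be dropped from Theorem 2.

Nor can the marginals be replaced by the locally normalized head probabilities $P(x,y)$. In our construction, remove the blocks $L_j$ and $R_j$, put half the words in $U$, and make each remaining word a layer of its own. All locally normalized probabilities are then $O(1/n)$. Yet as $\varepsilon\to0$, the tree contains an increasing path through half the sentence, so $\mathbb EN=\Omega(n^2)$.

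### Limitations

The two theorems differ by a factor of $O(\log^3n)$. In particular, for constant $K$ we obtain $O(n\log^3n)$, and we do not decide whether $O(n)$ holds for all directed weights. The results concern sampled trees and make no claim about the highest-scoring tree. The models of Theorem 1 use extreme weights, so they limit what can be guaranteed and need not resemble trained parsers.

## Conclusion

The average-case efficiency of dependency-guided NER does not depend on the tree being uniform. Up to logarithmic factors, it holds for every non-projective arc-factored model with diffuse marginals. The cost is cubic in the factor by which the marginals exceed their uniform value, and this exponent cannot be lowered. The remaining question is whether $\mathbb EN=O(K^3n)$ always holds for $K$-diffuse arc-factored models.
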